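# Equilibrium Selection by Regret Minimizing Stochastic Approximation: Risk Dominance in 2×2 Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret matching approaches the set of correlated equilibria, but this does not say which equilibrium is played. We answer the question for two agents who run the algorithm with step size $\varepsilon$ and exploration factor $\kappa$ in a $2\times2$ game with two strict Nash equilibria. The limit is $\varepsilon\to0$ followed by $\kappa\to0$. If one equilibrium is strictly risk dominant, it is played in a long run fraction of periods that tends to one, whatever the agents' inertia constants. We also find the escape exponent in closed form. To leading exponential order, the worst-case mean exit time from a small neighborhood of a strict equilibrium is $p^{-\kappa/(4\varepsilon)}$, where $p$ is the probability of that action profile in the mixed equilibrium. The proofs combine large deviations, a boundary layer analysis, and a comparison of transition paths.

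## I. Introduction

This paper concerns the long run behavior of regret matching in a repeated game with several equilibria. Two agents $k=1,2$ choose between actions $A$ and $B$. Agent $k$ receives $U^k(i,j)$ when it plays $i$ and the other agent plays $j$. Put

$$a_k=U^k(A,A)-U^k(B,A),\qquad b_k=U^k(B,B)-U^k(A,B).\tag{1}$$

The game is a *coordination game* if these four numbers are positive. After renaming actions, every $2\times2$ game with two strict Nash equilibria has this form. Stag Hunt, Battle of the Sexes and Chicken are examples. The equilibrium $(A,A)$ is *risk dominant* if $a_1a_2>b_1b_2$ [10].

Let $\Phi_n^k$ be the action of agent $k$ in period $n$. Each agent updates its regrets by

$$R_n^k(i,j)=R_{n-1}^k(i,j)+\varepsilon\Big(\big[U^k(j,\Phi_n^{3-k})-U^k(i,\Phi_n^{3-k})\big]\mathbf 1_{\{\Phi_n^k=i\}}-R_{n-1}^k(i,j)\Big).\tag{2}$$

It then switches from its current action $i$ to the other action $j$ with probability

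$$(1-\kappa)\min\{R_n^k(i,j)^+/\xi^k,\ 1/2\}+\kappa/2.\tag{3}$$

The agents randomize independently. Here $\kappa\in(0,1)$ is the exploration factor and $\xi^k$ is an inertia constant. This is the constant step size form [17], [18] of the procedure of Hart and Mas-Colell [12]. In the notation of [18], $R^k$ is the sum of the local and global regrets.

The convergence theory of [12], [17] places the empirical play near the set of correlated equilibria. In a coordination game this set is a three-dimensional polytope that contains all three Nash equilibria. Which correlated equilibria actually arise is among the questions raised by Hart [11]. Qian and Krishnamurthy [18] proposed to assess (2)–(3) by escape probabilities and mean exit times. They studied one agent whose opponents follow an exogenous Markov chain.

We let both agents learn, and use exit times to decide which equilibrium prevails. In the limit $\varepsilon\to0$ followed by $\kappa\to0$, we compute the escape exponent of each strict equilibrium. We then prove that the risk dominant equilibrium is selected whenever $a_1a_2\ne b_1b_2$. The rule (3) depends on the constants $\xi^k$ and on the units of each agent's payoff, but both drop out of the answer.

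**Context.** Equilibrium selection by small noise goes back to Foster and Young [8], Kandori, Mailath and Rob [13], Young [22] and Blume [3]. Our final step follows the exit time method of Freidlin and Wentzell [9] and Ellison's comparison of radius and coradius [7]. The closest works in method are those of Williams [21], who applied large deviations to discounted stochastic fictitious play, and of Sandholm and Staudigl [19], who reduced double limits to control problems. Recent selection results for other learning rules include [16] and [20]. For other versions of regret matching, [15] and [1] study convergence to Nash equilibria in weakly acyclic and potential games, without ranking the equilibria. We know of no earlier selection theorem for (2)–(3).

The mechanism here differs from the counting of mistakes in [13], [22]. Near $(A,A)$, an agent who explores is brought back by its regret for having played $B$, which is only of order $\sqrt\kappa$. An escape first erases this small regret for both agents, at a cost that we compute exactly. The process must then cross the polytope, and we have no general formula for that cost. We show instead that every crossing away from the risk dominant equilibrium can be converted into a crossing toward it that is asymptotically no more expensive.

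Section II gives the assumptions and main results. Section III treats the mean dynamics and the escape from an equilibrium. Section IV proves upper and lower bounds for the crossing, and Section V proves the theorems. The longest lemma is proved in the Appendix.

## II. Preliminaries and Main Results

We make the following assumptions throughout.

(A1) $a_1,a_2,b_1,b_2>0$.

(A2) $\xi^k>2(\max U^k-\min U^k)$ for $k=1,2$.

Assumption (A2) is the condition used in [18]. It makes the minimum in (3) inactive.

Number the profiles $0=(A,A)$, $1=(B,A)$, $2=(A,B)$, $3=(B,B)$. Let $e_0,\dots,e_3$ be the unit vectors and $\Sigma$ their convex hull. For $x\in\mathbb R_+^4$, let $|x|$ be the sum of the coordinates. The discounted frequency of the profiles $\Phi_n$ is

$$Z_n=Z_{n-1}+\varepsilon(e_{\Phi_n}-Z_{n-1}),\qquad Z_0\in\Sigma.\tag{4}$$

With $r_k=a_k/b_k$, define the linear forms

$$P_k=r_kz_k-z_3,\qquad Q_k=z_{3-k}-r_kz_0,\qquad H=r_1r_2z_0-z_3=P_k-r_kQ_{3-k}.\tag{5}$$

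The regrets are $R_n^k(B,A)=b_kP_k(Z_n)$ and $R_n^k(A,B)=b_kQ_k(Z_n)$. The usual start from zero regrets corresponds to taking $Z_0$ equal to the mixed equilibrium.

Put $\mu=\kappa/2$ and $N_k=(1-\kappa)b_k/(\mu\xi^k)$. Agent $k$ moves from $B$ to $A$, and from $A$ to $B$, with respective probabilities

$$p_k=\mu(1+N_kP_k^+),\qquad q_k=\mu(1+N_kQ_k^+).\tag{6}$$

Both lie in $[\mu,1/2)$. Let $\rho_z$ be the resulting transition matrix on profiles. Then $(Z_n,\Phi_n)$ is a Feller Markov chain on a compact space.

The *mirror* exchanges the names of the actions and also the names of the agents. It swaps $z_0$ and $z_3$, replaces $(r_1,r_2)$ by $(1/r_2,1/r_1)$, and replaces $H$ by $-H/(r_1r_2)$.

Positive constants $C,c$ depend only on the game and on $\xi^1,\xi^2$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\kappa\to0$. They are uniform over paths, but may depend on auxiliary parameters that have been fixed.

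A *path* is a solution of $\dot z=x-z$ in $\Sigma$ with a measurable control $x(t)\in\Sigma$. Its *action* is

$$\mathcal S(z)=\int I_{z(t)}(x(t))\,dt,\qquad I_z(x)=\sup_{u>0}\sum_i x_i\log\frac{u_i}{(\rho_zu)_i}.\tag{7}$$

The action vanishes exactly on the *mean trajectories*, for which $x$ is the stationary law of $\rho_z$. Let $Z^\varepsilon$ be the linear interpolation with $Z^\varepsilon(n\varepsilon)=Z_n$.

**Proposition 1.** Fix $\kappa$ and $T$. The functional $\mathcal S$, set to $+\infty$ off the set of paths, has compact level sets in $C([0,T];\Sigma)$.

(a) For closed $\mathcal F$, $\limsup_{\varepsilon\to0}\varepsilon\log\sup\mathbb P(Z^\varepsilon\in\mathcal F)\le-\inf_{\mathcal F}\mathcal S$. The supremum is over initial states.

(b) For a path $z$ and $\eta>0$, $\liminf_{\varepsilon\to0}\varepsilon\log\inf\mathbb P(\|Z^\varepsilon-z\|_\infty<\eta)\ge-\mathcal S(z)-\eta$. The infimum is over initial states with $Z_0$ in a sufficiently small neighborhood of $z(0)$.

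This is the standard large deviations principle for uniformly recurrent state-dependent noise [6], [14]. We recall why it holds here. The entries of $\rho_z$ are Lipschitz in $z$ and at least $\mu^2$. Over $\Delta/\varepsilon$ periods, the law of the profiles is therefore within a factor $\exp(\pm C_\kappa\Delta^2/\varepsilon)$ of the law of the chain with $z$ frozen. The empirical measure of that chain has rate function $I_z$ [5, Theorem 3.1.6], which is convex in $x$ and jointly continuous. Multiplying over blocks and letting $\Delta\to0$ gives both bounds for small tubes. This suffices because all sample paths lie in one compact set.

*Remark 2.* The local rate function displayed in [18] also requires the occupation measure to be stationary. No such constraint is imposed in (7), and we do not use the theorem of [18].

Agent $k$ moves along the two *edges* $(0,k)$ and $(3-k,3)$. Define

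$$E_z(x)=\sum_{k=1}^2\Big[\big(\sqrt{q_kx_0}-\sqrt{p_kx_k}\big)^2+\big(\sqrt{q_kx_{3-k}}-\sqrt{p_kx_3}\big)^2\Big].\tag{8}$$

**Lemma 3.** With $\sigma=\max_k(p_k+q_k)<1$, we have $(1-\sigma/2)E_z\le I_z\le E_z/(1-\sigma)$.

*Proof of Lemma 3.* The matrix $\rho_z$ is reversible, with stationary law $\pi$. Its symmetrization is $\tilde\rho=(1-X_1)(1-X_2)$, where $X_k$ is the matrix of the $k$-th bracket of (8), viewed as a quadratic form in $h=\sqrt x$. The $X_k$ commute and have spectra in $[0,\sigma]$.

Take $u=\sqrt{x/\pi}$ in (7), by approximation if $x$ has zeros. Jensen's inequality gives
$$I_z(x)\ge-\log\langle h,\tilde\rho h\rangle\ge\langle h,(1-\tilde\rho)h\rangle\ge(1-\sigma/2)E_z(x).$$

Conversely, given $u$, let $F$ be diagonal with entries $\log(u_i/(\rho_zu)_i)$. The Perron eigenvalue of $e^F\rho_z$ is $1$, so $\|e^{F/2}\tilde\rho e^{F/2}\|=1$. For symmetric matrices, Segal's inequality states that $\|e^{F+X}\|\le\|e^{F/2}e^Xe^{F/2}\|$ [2, Section IX.3]. Hence $F+\log\tilde\rho$ is negative semidefinite, and
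$$\langle h,Fh\rangle\le-\sum_k\langle h,\log(1-X_k)h\rangle\le E_z(x)/(1-\sigma).\qquad\square$$

**Main Results.** Fix $\delta\in(0,1/2)$. Let $\mathcal N_A=\{z_0>1-\delta\}$ and $\mathcal N_B=\{z_3>1-\delta\}$. For $\mathcal K\subset\Sigma$, let $\mathcal T(\mathcal K)$ be the supremum, over initial states, of the expected first time at which $Z_n\in\mathcal K$. Set

$$\Gamma_A=\frac12\sum_k\log\Big(1+\frac{a_k}{b_k}\Big),\qquad\Gamma_B=\frac12\sum_k\log\Big(1+\frac{b_k}{a_k}\Big).\tag{9}$$

The mixed equilibrium gives probability $e^{-2\Gamma_A}$ to $(A,A)$ and $e^{-2\Gamma_B}$ to $(B,B)$. In both theorems, the conclusions hold for every $\eta>0$, all $\kappa<\kappa_0(\delta,\eta)$ and all $\varepsilon<\varepsilon_0(\delta,\eta,\kappa)$. The positive thresholds also depend on the game and on $\xi^1,\xi^2$.

**Theorem 4.** Under (A1) and (A2),
$$\Gamma_A-\eta\le\frac{2\varepsilon}{\kappa}\log\mathcal T(\Sigma\setminus\mathcal N_A)\le\Gamma_A+4\delta+\eta.$$
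The same holds with $B$ in place of $A$.

**Theorem 5.** Assume (A1), (A2) and $\theta:=a_1a_2/(b_1b_2)>1$. There is a constant $M\in[0,\,2\log(1+1/\theta)]$, depending only on $r_1,r_2$ and equal to zero when $r_1,r_2\ge1$, such that the following hold.

(a) The transition times satisfy
$$\Big|\frac{2\varepsilon}{\kappa}\log\mathcal T(\mathcal N_A)-\Gamma_B-M\Big|\le\eta,\qquad\frac{2\varepsilon}{\kappa}\log\mathcal T(\mathcal N_B)\ge\Gamma_A+M-\eta.$$

(b) Every invariant law $\nu$ of the chain satisfies
$$\nu(Z\notin\mathcal N_A)\le\exp\Big\{-\frac{\kappa}{4\varepsilon}(\log\theta-\eta)\Big\}.$$

(c) From every initial state, almost surely,
$$\liminf_{n\to\infty}\frac1n\#\{t\le n:\Phi_t=(A,A)\}\ge1-2\delta.$$

### Example. Symmetric and Opposed Interests

Let $a_k=3$ and $b_k=1$. To leading exponential order, reaching $(A,A)$ takes $(4/3)^{\kappa/(2\varepsilon)}$ periods from the worst starting point. Reaching $(B,B)$ takes at least $4^{\kappa/(2\varepsilon)}$ periods.

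Now let $(a_1,b_1)=(3,1)$ and $(a_2,b_2)=(1000,2000)$, with $\xi^1=\xi^2$. The second agent favors $B$ and responds far more strongly to its regrets. Nevertheless $\theta=3/2$, and $(A,A)$ is selected.

## III. Escape from an Equilibrium

### A. The mean dynamics

Define
$$Y_k=\tfrac12N_k(P_k^+)^2,\qquad W_k=Y_k+\tfrac12N_k(Q_k^+)^2,\qquad h_k=\sqrt{r_k/N_k},\qquad v_k=P_k/h_k.$$
Note that $h_k$ is of order $\sqrt\mu$. For small $\beta>0$, let
$$\mathcal O_A=\{z_3<\sqrt\mu,\ |v_1-1|<\beta,\ |v_2-1|<\beta\},\qquad\mathcal O_*=\{|H|<\beta,\ W_1<\beta,\ W_2<\beta\},$$
and let $\mathcal O_B$ be the mirror analogue of $\mathcal O_A$.

We have $z_k=(P_k+z_3)/r_k$ and $z_0=(H+z_3)/(r_1r_2)$. Hence $1-z_0=O(\sqrt\mu)$ on $\mathcal O_A$. Likewise $z_3\ge c$ on $\mathcal O_*$, and by the mirror $z_0\ge c$ there.

**Lemma 6.** Fix $\beta$. For small $\kappa$, every mean trajectory eventually remains in one of $\mathcal O_A,\mathcal O_B,\mathcal O_*$.

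*Proof of Lemma 6.* Let $y_k=q_k/(p_k+q_k)$, $y^*_{3-k}=r_k/(1+r_k)$ and $D_k=(1+r_k)(y_{3-k}-y^*_{3-k})$. Dropping the index $k$, a mean trajectory satisfies
$$\dot P=-yD-P,\qquad\dot Q=(1-y)D-Q.$$
Since $(1-y)q=yp$, almost everywhere

$$\dot W=(2y-1)D-2W,\tag{10}$$

$$\mu^{-1}(p+q)\,\dot y=ND\big[(1-y)^2\mathbf 1_{\{Q>0\}}+y^2\mathbf 1_{\{P>0\}}\big]+1-2y.\tag{11}$$

By (10), eventually $W\le C$ and $P^+,Q^+=O(\sqrt\mu)$.

Fix a small $\gamma$ with $y_k^*\pm\gamma\ne1/2$. If $y\ne1/2$, at least one indicator in (11) equals one. So for small $\kappa$ the set $\{y_k\le y_k^*-\gamma,\ k=1,2\}$ is forward invariant.

In this set $D_k\le-\gamma$. Hence eventually $Q_k<0$, $y_k=1/(2+N_kP_k^+)$ and
$$\dot P_k=|D_k|/(2+N_kP_k^+)-P_k.$$
Scalar comparison gives $P_k\ge c\sqrt{\gamma\mu}$ eventually. Then $y_k=O(\sqrt\mu)$ and $|D_k|=r_k+o(1)$. A second comparison gives $v_k=1+o(1)$, and $\dot z_3=y_1y_2-z_3$ gives $z_3=O(\mu)$. The trajectory therefore ends in $\mathcal O_A$. By the mirror, one that meets $\{y_k\ge y_k^*+\gamma,\ k=1,2\}$ ends in $\mathcal O_B$.

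A trajectory that meets neither set has $(y_1-y_1^*)(y_2-y_2^*)\le\gamma$ at all times. Thus $D(y-y^*)\le C\gamma$. The quantity $F=(1-y^*)P+y^*Q$ satisfies $\dot F=-D(y-y^*)-F$, so eventually $F\ge-C\gamma$. As $P^+$ and $Q^+$ are $o(1)$, it follows that $|P|,|Q|,|H|\le C\gamma$.

Finally, put $\widetilde W=W-(2y^*-1)(Q-P)$. By (10), its derivative is eventually at most $C\gamma-2\widetilde W$. So eventually $W\le C\gamma$. Taking $C\gamma<\beta$ puts the trajectory in $\mathcal O_*$. $\square$

### B. The boundary layer

Let $\lambda_k=1+N_kP_k^+$ and

$$L_\lambda(x)=\sum_{k=1}^2\Big[\big(\sqrt{x_0}-\sqrt{\lambda_kx_k}\big)^2+\big(\sqrt{x_{3-k}}-\sqrt{\lambda_kx_3}\big)^2\Big].\tag{12}$$

We call $\int L_\lambda(x)\,dt$ the *cost* of a path. Where $Q_1,Q_2\le0$, we have $E_z=\mu L_\lambda$. Each square in (12) is convex and positively homogeneous in $x$, hence subadditive. We will use

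$$(\sqrt u-\sqrt w)^2\ge(1-t)u+(1-1/t)w,\qquad t>0.\tag{13}$$

Along every path,

$$\lambda_k(x_k+x_3)\le2+2L_\lambda(x),\qquad\dot Y_k=(\lambda_k-1)(r_kx_k-x_3)-2Y_k.\tag{14}$$

In particular $Y_k\le Y_k(0)+r_k+2r_k\int L_\lambda\,dt$.

**Lemma 7.** Fix $K$. Suppose that $Y_k(0)\le K$, that $H\ge\mu^{1/4}$ along the path, and that either its cost is at most $K$ or its action is at most $K\mu$. For small $\kappa$, we then have $Y_k=O(1)$, $P_k^+=O(\sqrt\mu)$ and $Q_k<0$ throughout. The action of every piece of the path is $(1+o(1))\mu$ times its cost.

*Proof of Lemma 7.* By (5), $Q_k(0)<0$. Until some $Q_k$ vanishes, the cost is at most $2K$ by Lemma 3. So $Y_k=O(1)$ and $P_k<\mu^{1/4}\le H$. By (5), no $Q_k$ can vanish. Lemma 3 with $\sigma=O(\sqrt\mu)$ gives the last claim. $\square$

To *hold* $e_3$ means to use the control $x=e_3$. Then $E_z=\mu(\lambda_1+\lambda_2)$, no positive regret grows, and a positive $P_k$ falls with speed at least one. So from a state with $W_k=O(1)$, a hold of duration $t$ has action at most

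$$(1+o(1))\,\mu\,(2t+Y_1+Y_2).\tag{15}$$

**Proposition 8.** Let $\mathcal D_0=\{z_3<\mu^{1/4}\}\cap\mathcal N_A$. Given $\eta>0$, the following hold for small $\beta$ and then small $\kappa$.

(a) Every path from $\overline{\mathcal O}_A$ to $\Sigma\setminus\mathcal D_0$ has action at least $\mu(\Gamma_A-\eta)$.

(b) From every point of $\mathcal O_A$, some path of action at most $\mu(\Gamma_A+\eta)$ reaches a point with $P_1,P_2\le0$ and $1-z_0=O(\sqrt\mu)$.

*Proof of Proposition 8.* Both parts rest on the identity
$$\int_0^1\min\{rv,\ 1/v-v\}\,dv=\tfrac12\log(1+r),$$
in which the two terms cross at $v=(1+r)^{-1/2}$.

(a) Stop the path when it first leaves $\mathcal D_0$, and assume that its action is at most $\mu\Gamma_A$. As long as $H\ge\mu^{1/4}$, Lemma 7 gives $z_k=(P_k+z_3)/r_k=o(1)$, hence $z_0=1-o(1)$ and $H=r_1r_2-o(1)$. So the lemma applies throughout, and the path ends with $z_3=\mu^{1/4}$.

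Each $v_k$ must reach $\beta$. Otherwise $\lambda_k\ge c\beta/\sqrt\mu$ throughout, and (14) with $\dot z_3=x_3-z_3$ gives $z_3=O(\sqrt\mu)$. Hence there is a time interval $J_k$ on which $v_k$ goes from $1-\beta$ to $\beta$ while staying between these values.

On $J_k$, drop the index from $r,h,v,\lambda$ and put $m=(1-\beta)\min\{rv,1/v-v\}$. We have
$$\lambda=1+rv/h,\qquad\dot v=(rx_k-x_3)/h-v.$$
Apply (13) to the two edges of agent $k$, with $t=v/(v+m)$ and $t=1/\beta$. Their sum is at least
$$\frac{m}{v+m}x_0-\frac mv\lambda x_k+(1-\beta)\lambda x_3-\frac{x_{3-k}}\beta\ \ge\ -m\dot v+m\Big(\frac1{v+m}-v\Big)-C_\beta(1-x_0).$$
The middle term on the right is at least a constant $c_\beta>0$. Also $\int_{J_k}(1-x_0)\,dt=o(1)(1+|J_k|)$, because $1-z_0=o(1)$. So the edges of agent $k$ cost at least $\int_\beta^{1-\beta}m\,dv-o(1)$. The two agents have disjoint edges, and (a) follows.

(b) Prescribe Lipschitz curves $v_k(t)>0$ with $\dot v_k+v_k\ge0$. They are realized by
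$$x_3=0,\qquad x_k=h_k(\dot v_k+v_k)/r_k,\qquad x_0=1-x_1-x_2.$$
The running cost is $\sum_k\big(1-\sqrt{v_k(\dot v_k+v_k)}\big)^2+o(1)$.

Take the solutions of $\dot v_k=v_k^3-v_k$ on $[-T,0]$ that end at $(1+r_k)^{-1/2}$. Their cost is at most $\sum_k\int_{(1+r_k)^{-1/2}}^1(1/v-v)\,dv+o(1)$. Since $v_k(-T)\to1$ as $T\to\infty$, the initial values can be joined to them linearly in unit time. This has arbitrarily small cost when $T$ is large and $\beta$ is small.

At time $0$ we have $Y_k=r_k/(2(1+r_k))$, which is the remaining part of the identity. Hold $e_3$ until $P_1,P_2\le0$. This takes time $O(\sqrt\mu)$, and (15) proves (b). $\square$

## IV. Upper and Lower Bounds for the Crossing

Assume now that $\theta>1$, and name the agents so that $a_1>b_1$. Fix
$$s_1=b_2/a_2,\qquad s_2=b_1/a_1<1,\qquad\vartheta=s_1s_2=1/\theta.$$
We work in two *orientations*, the original one and its mirror. The notation (5) refers to the orientation in use. In the mirror $r_k=s_k$, and in the original $r_k=\theta s_k$. Thus risk dominance gives, in both orientations,
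$$r_k\ge s_k,\qquad G:=\vartheta z_0-z_3\le H.$$

### A. A reduced control problem

Let $\Lambda x=(s_1x_1-x_3,\ s_2x_2-x_3,\ \vartheta x_0-x_3)$ and $\zeta^\circ=\Lambda e_0=(0,0,\vartheta)$. Inequalities between vectors are componentwise.

Fix any pair $N=(N_1,N_2)$ of positive numbers. A *relaxed path* consists of an integrable control $x(t)\in\mathbb R_+^4$ and a curve $\zeta=(P_1,P_2,G)$ in $\mathbb R^3$. The curve is absolutely continuous apart from finitely many upward jumps, and

$$\dot\zeta\ge\Lambda x-|x|\zeta.\tag{16}$$

The cost is $\int L_\lambda(x)\,dt$ with $\lambda_k=1+N_kP_k^+$. Let $V_N(\zeta)$ be the infimum of the costs of relaxed paths from $\zeta$ to the nonpositive orthant. The constant of Theorem 5 is
$$M=\limsup_{N_1,N_2\to\infty}V_N(\zeta^\circ).$$
Holding $e_3$ shows that $M\le2\log(1+\vartheta)$. If $s_1\le1$, the uniform control reaches the orthant at no cost, so $M=0$.

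The function $V_N$ is nondecreasing. Suppose that $\tilde\zeta\ge-3/4$ and $\zeta\le\tilde\zeta+d$ for a scalar $d\ge0$. Holding $e_3$ for time $\log(1+4d)$ brings $\zeta$ below $\tilde\zeta$. Therefore

$$V_N(\zeta)\le V_N(\tilde\zeta)+8d+Y_1(\zeta)+Y_2(\zeta).\tag{17}$$

A relaxed path may raise a regret at no cost, which changes the switching probabilities. The next lemma shows that this gives no advantage.

**Lemma 9.** Work in the mirror orientation, with its pair $N$. Let $\zeta^*$ be a relaxed path, and let $z\in\Sigma$ satisfy $\Lambda z\le\zeta^*(0)$. There is a path from $z$, of no greater cost, at whose end $\Lambda z$ is at most the final value of $\zeta^*$.

*Proof of Lemma 9.* Let $x$ and $\lambda_k^*$ belong to $\zeta^*$. For a state $z$, put $\alpha_k=\min\{1,\lambda_k/\lambda_k^*\}$. Let $T_k$ be the linear map that takes the fraction $(1-\alpha_k)/(1+\lambda_k)$ of the mass on which agent $k$ plays $A$ and changes that action to $B$. Solve
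$$\dot z=T_1T_2x-|x|z.$$
The right side is Lipschitz in $z$.

The maps $T_1,T_2$ commute. The map $T_k$ can increase only the $k$-th coordinate of $\Lambda x$, and it is the identity whenever $P_k\ge P_k^*$. So whenever a coordinate of $\Lambda z-\zeta^*$ is positive, it is nonincreasing. Hence $\Lambda z\le\zeta^*$ throughout, and $\lambda_k=\alpha_k\lambda_k^*$.

On an edge of agent $k$ with masses $(u,w)$, the map $T_k$ produces
$$(\alpha_ku,\ w)+\frac{(1-\alpha_k)u}{1+\lambda_k}(\lambda_k,\ 1).$$
The second summand has zero cost. The first has $\alpha_k$ times the original cost. By subadditivity, $T_k$ does not increase the cost of agent $k$. The map $T_{3-k}$ moves a fraction of one edge of agent $k$ onto the other, so it does not increase that cost either. Thus $L_\lambda(T_1T_2x)\le L_{\lambda^*}(x)$. The time change $|x|\,dt$ normalizes the control and preserves the cost. $\square$

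Fix $K$. In either orientation, a *crossing* is a path of cost at most $K$ that starts with $Y_k\le K$ and $z_3\le\mu^{1/4}$, and ends when $G$ first equals $\mu^{1/4}$. Lemma 7 applies to every crossing.

A time is *clean* if $P_1,P_2\le\mu^{3/4}$, in which case $Y_k=o(1)$. At other times, (14) gives $x_3\le C\mu^{1/4}(1+L_\lambda)$. Hence, along a crossing,

$$\int_{t_0}^{t_1}e^{t-t_1}x_3\,dt=o(1)\quad\text{if }(t_0,t_1)\text{ contains no clean time.}\tag{18}$$

**Lemma 10.** The following hold for small $\kappa$.

(a) Every crossing has a clean time at which $G=o(1)$ and $z_3\ge c$.

(b) Let $r_1>1$ and fix $\gamma>0$. A path with $Y_1(0)\le K$, cost at most $K$, and $z_3\ge\gamma$ throughout has duration at most a constant $T_0(K,\gamma)$.

*Proof of Lemma 10.* (a) At the final time $t_1$, both $G$ and $P_k^+$ are $o(1)$, which forces $z_3\ge c$. Let $t_0$ be the last clean time, or $0$ if there is none. By (18),
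$$z_3(t_1)=e^{t_0-t_1}z_3(t_0)+o(1),\qquad G(t_1)\ge e^{t_0-t_1}G(t_0)-o(1).$$
The first relation shows that $e^{t_0-t_1}$ and $z_3(t_0)$ are bounded below. So $t_0>0$ and $t_0$ is clean. The second gives $G(t_0)=o(1)$.

(b) Put $\varrho=\sqrt{r_1}>1$. Applying (13) to the edge $(1,3)$ gives $L_\lambda\ge(1-1/\varrho)(x_3-\varrho x_1)$. Over a duration $T$ we have $\int x_3\,dt\ge\gamma T-1$. Since $P_1\le o(1)$ by (14), we also have $\int(r_1x_1-x_3)\,dt\le C+o(1)T$. Hence $K\ge(c\gamma-o(1))T-C$. $\square$

**Lemma 11.** In an orientation with $r_1>1$, every crossing has cost at least $M-o(1)$.

Since $r_k\ge s_k$, a crossing satisfies (16) for its own pair $N$. The difficulty is that the pairs $N$ of the two orientations can differ by arbitrary factors. The proof, given in the Appendix, rebuilds the crossing for any other large pair.

### B. The upper bound

**Proposition 12.** Given $\eta>0$, for small $\beta$ and then small $\kappa$, every point of $\Sigma$ is joined to $\mathcal O_A$ by a path of action at most $\mu(\Gamma_B+M+\eta)$.

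*Proof of Proposition 12.* In the original orientation, call a state *good* if $H\ge\beta/2$ and $W_k\le1$. Along the mean trajectory from a good state, $W_k\le C$ by (10). While $H\ge\beta/4$, (5) gives $Q_k<0$, so $y_k\le1/2$ and
$$\dot H=\theta(1-y_1)(1-y_2)-y_1y_2-H\ge(\theta-1)/4-H.$$
If $\beta<(\theta-1)/4$, this gives $\liminf H\ge(\theta-1)/4$. By Lemma 6, the trajectory enters $\mathcal O_A$.

By Lemma 6 again, it remains to reach a good state from $\mathcal O_*$ and from $\mathcal O_B$. From $\mathcal O_*$, hold $e_0$ for time $4\beta$. This reaches a good state, with action at most $C\beta\mu$ by the mirror of (15).

From $\mathcal O_B$, use the mirror orientation. Proposition 8(b) reaches a state with $\Lambda z\le\zeta^\circ$, with action at most $\mu(\Gamma_B+\eta/3)$. The definition of $M$ and Lemma 9 give a continuation to $\{G\le0\}$ of cost at most $M+\eta/3$. Its initial part is a crossing. Stop at the clean time of Lemma 10(a), and hold $e_3$ for time $\beta$. Now $G\le-\beta/2$ and $W_k=o(1)$, so the state is good in the original orientation. Lemma 7 and (15) give the stated bound on the action. $\square$

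### C. The lower bound

**Proposition 13.** Take an orientation with $r_1>1$. Let $\mathcal O$ and $\Gamma$ be the neighborhood and the constant (9) of its profile $0$, and let $\mathcal D=\{G>\mu^{1/4}\}$. Given $\eta>0$, the following hold for small $\beta$ and then small $\kappa$.

(a) Every path from $\overline{\mathcal O}$ to $\Sigma\setminus\mathcal D$ has action at least $\mu(\Gamma+M-\eta)$.

(b) Every mean trajectory that stays in $\overline{\mathcal D}$ enters $\mathcal O$.

*Proof of Proposition 13.* (a) Stop at the first exit from $\mathcal D$, and assume that the action is at most $\mu(\Gamma+M)$. Lemma 7 applies, and $z_3\ge c$ at the end. Split the path at its first exit from $\mathcal D_0$. Proposition 8(a) bounds the first part. The second part is a crossing, so Lemma 11 bounds it.

(b) By (10) and Lemma 7, the trajectory eventually has bounded $Y_k$ and zero cost. By Lemma 10(b), it cannot remain in $\{z_3\ge c\}$. This excludes two of the three alternatives in Lemma 6. $\square$

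## V. Proofs of the Main Results

We pass from paths to probabilities as in [9, Chapter 4].

**Lemma 14.** Fix $\kappa$ and open sets $\mathcal O\subset\mathcal D\subset\Sigma$.

(a) Suppose that every point is joined to $\mathcal O$ by a path of action at most $S$. For $S'>S$ and small $\varepsilon$, $\mathcal T(\mathcal O)\le e^{S'/\varepsilon}$.

(b) Suppose that every mean trajectory staying in $\overline{\mathcal D}$ enters $\mathcal O$, and that every path from $\overline{\mathcal O}$ to $\Sigma\setminus\mathcal D$ has action at least $S$. Let $S'<S$. There is $T$ such that the following hold for small $\varepsilon$, from every initial state, with $m=\lceil T/\varepsilon\rceil$. First, $\mathbb P(Z_1,\dots,Z_m\in\mathcal D\setminus\mathcal O)\le e^{-S'/\varepsilon}$. Second, a passage from $\mathcal O$ to $\Sigma\setminus\mathcal D$ occurs within the first $n$ periods with probability at most $2ne^{-S'/\varepsilon}$.

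*Proof of Lemma 14.* (a) Use Proposition 1(b) and a finite cover of $\Sigma$. For some $T$, the chain reaches $\mathcal O$ within $T/\varepsilon$ periods with probability at least $e^{-(S+S')/(2\varepsilon)}$, from every state. The Markov property gives the claim.

(b) The compact set $\overline{\mathcal D}\setminus\mathcal O$ contains no complete forward trajectory. By compactness, it has a closed neighborhood that every mean trajectory leaves within some time $T_1$. The actions of paths that stay there for time $T_1$ have a positive infimum. Taking for $T$ a large multiple of $T_1$, Proposition 1(a) gives the first bound.

For a passage, consider the last visit to $\mathcal O$ before the exit from $\mathcal D$. In the next $m$ periods, the chain either leaves $\mathcal D$ or stays in $\mathcal D\setminus\mathcal O$. For a fixed starting period, each event has probability at most $e^{-S'/\varepsilon}$. Sum over the starting periods. $\square$

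*Proof of Theorem 4.* By Lemma 6, a mean trajectory staying in $\overline{\mathcal D}_0$ enters $\mathcal O_A$. Start the chain in $\mathcal O_A$. Proposition 8(a) and Lemma 14(b) give the lower bound.

For the upper bound, follow the mean dynamics into one of the three sets of Lemma 6. From $\mathcal O_A$, use Proposition 8(b) and then hold $e_3$ for time $2\delta$. From $\mathcal O_*$, use the hold alone. Since $e^{-2\delta}<1-\delta$, both paths end in $\{z_0<1-\delta\}$, which already contains $\mathcal O_B$. Now apply (15) and Lemma 14(a). The mirror gives the statement for $B$. $\square$

*Proof of Theorem 5.* (a) Proposition 12 and Lemma 14(a) give the upper bound on $\mathcal T(\mathcal N_A)$. The lower bounds follow from Proposition 13 and Lemma 14(b), applied in each orientation. The only case not covered is the mirror orientation with $s_1\le1$. There $M=0$, and Theorem 4 gives the bound.

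(b) Run the chain in stationarity, and take $\mathcal D$ in the original orientation. By Proposition 12 and Lemma 14(a), $\mathcal T(\mathcal O_A)\le e^{\mu(\Gamma_B+M+2\eta)/\varepsilon}$. Let $n=\lceil e^{\mu(\Gamma_B+M+3\eta)/\varepsilon}\rceil$. By repeated use of Markov's inequality, the probability of avoiding $\mathcal O_A$ for $n$ periods is superexponentially small in $1/\varepsilon$.

If $Z_n\notin\mathcal D$, the chain has either avoided $\mathcal O_A$ or made a passage. Proposition 13 and Lemma 14(b) give
$$\nu(Z\notin\mathcal D)\le3n\,e^{-\mu(\Gamma_A+M-2\eta)/\varepsilon}\le e^{-\mu(\Gamma_A-\Gamma_B-6\eta)/\varepsilon}.$$
The constant $M$ has cancelled.

Now take $m$ from Lemma 14(b). If $Z_m\notin\mathcal N_A$, then $Z_1,\dots,Z_m$ meet $\Sigma\setminus\mathcal D$, or all lie in $\mathcal D\setminus\mathcal O_A$, or contain a passage from $\mathcal O_A$ to $\Sigma\setminus\mathcal D_0$. The first event has probability at most $m\,\nu(Z\notin\mathcal D)$. The other two together have probability at most $3m\,e^{-\mu(\Gamma_A-2\eta)/\varepsilon}$. Since $\mu(\Gamma_A-\Gamma_B)=\frac\kappa4\log\theta$ and $\eta$ is arbitrary, (b) follows.

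(c) For a Feller chain on a compact space, almost surely every limit point of the empirical measures is invariant [4]. By (4), an invariant law satisfies $\nu(\Phi=(A,A))=\int z_0\,d\nu$. By (b) with $\eta<\log\theta$, this is at least $1-2\delta$ for small $\varepsilon$. $\square$

## VI. Conclusions and Discussion

Theorem 5 identifies the long run outcome of (2)–(3) in every $2\times2$ coordination game with a strictly risk dominant equilibrium, when $\varepsilon\to0$ before $\kappa\to0$. That one Nash equilibrium is selected from the whole polytope of correlated equilibria. The two escape exponents differ by $\frac\kappa4\log\theta$, and the crossing cannot offset this difference. We have not treated the tie $\theta=1$, the opposite order of limits, or games with more agents or actions.

## VII. Appendix

*Proof of Lemma 11.* Fix a small $\gamma>0$ and then a small $\Delta>0$. We compare the crossing with the reduced problem for a second pair $N'$, and write $V=V_{N'}$. Primes mark the relaxed paths that we construct. In this proof, $o(1)$ refers to $\kappa\to0$ and $n':=\min_kN_k'\to\infty$.

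Along the crossing, put $\zeta=(P_1,P_2,G)$ and $\bar\zeta=(P_1\wedge0,\ P_2\wedge0,\ G)$. Since $r_k\ge s_k$ and $G\ge0$,
$$\dot\zeta\ge\Lambda x-\zeta,\qquad\bar\zeta=\zeta+o(1),\qquad-1/2\le\bar\zeta\le\zeta^\circ.$$

**Step 1: a partition.** Let $t_+$ be the clean time of Lemma 10(a). By (17), $V(\bar\zeta(t_+))=o(1)$.

Take the last time before $t_+$ at which $z_3=\gamma$, and let $t_-$ be the first clean time from then on. By (18), $z_3(t_-)\le\gamma+o(1)$. So $\bar\zeta(t_-)\ge\zeta^\circ-C\gamma$, and (17) gives $V(\zeta^\circ)\le V(\bar\zeta(t_-))+C\gamma$. By Lemma 10(b) and (14),
$$t_+-t_-=O(1),\qquad\int_{t_-}^{t_+}\lambda_k(x_k+x_3)\,dt=O(1),$$
with bounds that do not depend on $\Delta$.

Cover $[t_-,t_+]$ by a grid of mesh $\Delta$. Cut at the first and last clean time of each grid interval that contains one. Each resulting piece is either an *episode*, with no clean time inside, or is *short*, with length at most $\Delta$. Cut each short piece once more at its last time with $P_1\ge0$, if there is one.

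There are $O(1)$ pieces. On a short piece, $Y_1=o(1)$ at both ends. Moreover, either $P_1\le0$ throughout, or $P_1\ge0$ at the right end.

We claim that each piece $[t_0,t_1]$ satisfies

$$V(\bar\zeta(t_0))\le V(\bar\zeta(t_1))+\int_{t_0}^{t_1}L_\lambda(x)\,dt+C\Delta\int_{t_0}^{t_1}(1+\lambda_1x_1)\,dt+o(1).\tag{19}$$

Summing (19) bounds $V(\zeta^\circ)$ by the cost of the crossing plus $C\gamma+C_{K,\gamma}\Delta+o(1)$. Taking the upper limit in $N'$ then proves the lemma.

We use two devices. The first is *slack*. From a state with $P_1',P_2'\le0$ and all coordinates at least $-3/4$, holding $e_3$ for time $t\le1$ costs $2t$ and lowers each coordinate by at least $t/8$. In a coordinate that then follows (16) with equality, this gain shrinks by the factor $\exp(-\int|x'|\,dt)$. Thus an error $d$ can be absorbed in advance at a cost proportional to $d$.

The second is *pinning* agent $k$. We prescribe a curve $Y_k'(t)\ge\omega_0:=(n')^{-1/2}$ and set $P_k'=\sqrt{2Y_k'/N_k'}$, starting with an upward jump. Then $\lambda_k'\ge(n')^{1/4}$, and $P_k'=o(1)$ if $Y_k'=O(1)$. The $k$-th inequality of (16) becomes

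$$\dot Y_k'\ge(\lambda_k'-1)(s_kx_k'-x_3')-2|x'|Y_k'.\tag{20}$$

All coordinates that are not pinned follow (16) with equality.

**Step 2: episodes.** At $t_0$, one of the $P_k$ equals $\mu^{3/4}$. This step is symmetric in the agents, so suppose that it is $P_1$. Let $t_*$ be the first time in the episode with $P_2\ge0$, or $t_1$ if there is none. We pin agent 1 throughout. If $t_*<t_1$, we pin agent 2 from $t_*$ on.

By (18), $\int x_3\,dt=o(1)$. On the interval where agent $k$ is to be pinned, $P_k$ starts nonnegative, stays below $o(1)$, and satisfies $\dot P_k=r_kx_k-x_3-P_k$. Hence on that interval $|P_k|=o(1)$ and $\int x_k\,dt=o(1)$. The function $u_k=P_k+Y_k$ satisfies
$$\dot u_k=\lambda_k(r_kx_k-x_3)-2u_k+P_k,\qquad-o(1)\le u_k\le O(1),\qquad u_k(t_1)=o(1).$$

For the pinned agents, prescribe
$$Y_k'(t)=u_k(t)+\int_{t_*}^{t\vee t_*}\lambda_kx_3\,ds+\omega(t).$$
Use the control
$$x'=\begin{cases}(x_0,\ \lambda_1x_1/\lambda_1',\ x_2,\ \lambda_1x_3/\lambda_1'),&t<t_*,\\(x_0,\ \lambda_1x_1/\lambda_1',\ \lambda_2x_2/\lambda_2',\ 0),&t>t_*.\end{cases}$$
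Here $\omega(t_0)=o(1)$ is chosen so that $Y_k'\ge\omega_0$, and
$$\dot\omega=K_1\Big(x_3+\sum_{k\text{ pinned}}(x_k+|P_k|)\Big)+(n')^{-1/4}\lambda_1x_3,\qquad K_1=1+2\sup_{k,t}u_k^+.$$
Then $\omega=o(1)$. Inequality (20) holds because $s_k\le r_k$, $Y_k'\ge u_k^+$, and $1-|x'|\le x_3+\sum_{k\text{ pinned}}x_k$.

The controls $x'$ and $x$ differ by $o(1)$ in $L^1$. With $o(1)$ initial slack, we therefore have $G'\le G$ throughout, and $P_2'\le P_2\le0$ before $t_*$.

Before $t_*$, three edges have the same cost as in the crossing. The edge $(1,3)$ costs at most $x_1'+x_3'$, whose integral is $o(1)$. After $t_*$, the edges $(0,1)$ and $(0,2)$ have the same cost as in the crossing, and the other two cost $o(1)$ in total. On those two edges, by the Cauchy–Schwarz inequality, the crossing pays at least
$$\sum_k\int_{t_*}^{t_1}\lambda_kx_3\,dt-o(1)=Y_1'(t_1)+Y_2'(t_1)-o(1).$$
Finally $\zeta'(t_1)\le\bar\zeta(t_1)+o(1)$. So (17) gives (19).

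**Step 3: short pieces.** Let $\tau=t_1-t_0\le\Delta$. Put $\alpha_k=1/\lambda_k$ and $\bar\alpha_k=1-\alpha_k$. Decompose
$$x=f+w+g+\bar\alpha_1\bar\alpha_2x_0e_0,$$
where
$$f=(\alpha_1\alpha_2x_0,\ \alpha_2x_1,\ \alpha_1x_2,\ x_3),\qquad w=(\bar\alpha_1\alpha_2x_0,\ 0,\ \bar\alpha_1x_2,\ 0),\qquad g=(\alpha_1\bar\alpha_2x_0,\ \bar\alpha_2x_1,\ 0,\ 0).$$
Set $j_1=\alpha_2(\lambda_1-1)x_1$ and $j_3=(\lambda_1-1)x_3$. Write $L_{\mathbf 1}$ for (12) with $\lambda=(1,1)$, and define
$$\Pi(w,j)=(\sqrt{w_0}-\sqrt{w_2})^2+(\sqrt{w_0}-\sqrt{j_1})^2+(\sqrt{w_2}-\sqrt{j_3})^2.$$
Then

$$L_{\mathbf 1}(f)+\Pi(w,j)+(\sqrt{g_0}-\sqrt{g_1})^2\le L_\lambda(x).\tag{21}$$

Indeed, the left side contains the edges $(0,1),(0,2),(2,3),(1,3)$ of $L_\lambda(x)$ with the respective weights $\alpha_2+\alpha_1\bar\alpha_2$, $\alpha_2$, $1$ and $\alpha_2$.

Let $g_*=g_0\wedge g_1$ and $\tilde g=\frac12(g_*,g_1,g_*,g_1)$. Then $L_{\mathbf 1}(\tilde g)\le(\sqrt{g_0}-\sqrt{g_1})^2$. The vector $\tilde g$ has the same mass as $(g_*,g_1,0,0)$. Since $s_2<1$, we also have $\Lambda\tilde g\le\Lambda(g_*,g_1,0,0)$. What remains of $x$ is a nonnegative multiple of $e_0$, and it can be discarded because $\Lambda e_0-\bar\zeta\ge0$.

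Let $\hat f,\hat w,\hat j$ be the integrals of $f+\tilde g$, $w$ and $j$ over the piece. Define
$$\hat\zeta=\bar\zeta(t_1)-\Lambda\hat w+|\hat w|\,\bar\zeta(t_1).$$
The first two coordinates of $\hat\zeta$ are nonpositive, and all three are at least $-3/4$. Integrating $\dot\zeta\ge\Lambda x-\zeta$ and using the previous paragraph gives
$$\bar\zeta(t_0)+\Lambda\hat f-|\hat f|\,\bar\zeta(t_0)\le\hat\zeta+C\tau^2+o(1).$$

Take slack $C\tau^2+o(1)$, and apply the constant control $\hat f$ for unit time. This ends below $\hat\zeta$. Each coordinate is monotone in time, so $P_1',P_2'\le0$ throughout. Hence

$$V(\bar\zeta(t_0))\le V(\hat\zeta)+L_{\mathbf 1}(\hat f)+C\tau^2+o(1).\tag{22}$$

If $P_1\le0$ on the whole piece, then $\hat w=0$ and $\hat\zeta=\bar\zeta(t_1)$. In that case (21), (22) and subadditivity give (19).

Otherwise $P_1(t_1)\ge0$, so the first coordinates of $\hat\zeta$ and $\bar\zeta(t_1)$ vanish. From $\hat\zeta$, take slack $C\tau^2+o(1)$. Then pin agent 1 for unit time, with
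$$Y_1'(t)=\omega_0+t\,(s_1\hat j_1-\hat j_3)^+,\qquad x'=(\hat w_0,\ \hat j_1/\lambda_1',\ \hat w_2,\ \hat j_3/\lambda_1').$$
This satisfies (20). The control is within $o(1)$ of the constant $\hat w$. So $P_2'\le0$ throughout, the cost is $\Pi(\hat w,\hat j)+o(1)$, and the final state is at most $\bar\zeta(t_1)+o(1)$. By (17),

$$V(\hat\zeta)\le V(\bar\zeta(t_1))+\Pi(\hat w,\hat j)+(s_1\hat j_1-\hat j_3)^++C\tau^2+o(1).\tag{23}$$

Since $Y_1=o(1)$ at both ends of the piece, (14) gives
$$s_1\hat j_1-\hat j_3\le\int_{t_0}^{t_1}(\dot Y_1+2Y_1)\,dt\le2r_1\Delta\int_{t_0}^{t_1}\lambda_1x_1\,dt+o(1).$$
By (21) and subadditivity, $L_{\mathbf 1}(\hat f)+\Pi(\hat w,\hat j)\le\int_{t_0}^{t_1}L_\lambda(x)\,dt$. Adding (22) and (23) proves (19). $\square$
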